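# An accelerated conjugate gradient method with finitely many Armijo rejections for convex functions with Lipschitz Hessian

Claude

*Autonomous unpublished manuscript*

**ABSTRACT:** We propose a three-term conjugate gradient method based on a weighted secant equation. It needs no problem constants, uses one gradient per iteration, and every step satisfies the Armijo condition. If the objective is convex, has a minimizer and has a locally Lipschitz Hessian, the error after $k$ iterations is $O(1/k^2)$ and only finitely many trial steps are rejected in the whole run. None is rejected if the initial curvature estimate is large enough. For convex functions with Lipschitz gradient and Hölder Hessian, we also determine, up to a factor $O(\log(m+2))$, the dimension-free complexity of deterministic first-order methods whose successive evaluations increase the objective at most $m$ times. For such methods, a worst-case $O(1/k^2)$ rate with a bounded number of rejections is impossible for every Hölder exponent below one.

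**KEYWORDS:** convex optimization; conjugate gradient method; secant equations; Armijo-type search; acceleration; oracle complexity

## I. INTRODUCTION

Conjugate gradient methods minimize a smooth function $f:\mathbb R^n\to\mathbb R$ while storing only a few vectors. Write $f_k=f(x_k)$, $g_k=\nabla f(x_k)$, $s_k=x_{k+1}-x_k$ and $y_k=g_{k+1}-g_k$. The classical iteration is

$$x_{k+1}=x_k+\alpha_kd_k,\qquad d_k=-g_k+\beta_kd_{k-1}.$$

In the Armijo search [2], a trial step is reduced until

$$f(x_k+\alpha_kd_k)\le f_k+\mu\alpha_kg_k^Td_k.$$

The parameter $\beta_k$ is often derived from a secant equation. Zhang, Deng and Chen [3] used a third-order Taylor expansion to correct the curvature $s_{k-1}^Ty_{k-1}$, and Yabe and Takano [4] built conjugate gradient methods on this correction.

Shi, Chen and Zhu [1], following [5], combine such an equation with an initial step computed from a running estimate of the Lipschitz constant. They aim to resolve a conflict in the Armijo search: long trial steps are rejected, and short ones make the method slow. Their theorem concerns global convergence and gives no accelerated rate. This leaves the question behind their construction:

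*Can secant information supply trial steps that are accepted at once and still give the optimal rate of convergence?*

For smooth convex functions the optimal first-order rate is $O(1/k^2)$ [6, 16, 17]. The usual ways of reaching it do not answer the question.

- Nesterov's method [6] is not monotone. The monotone version of Beck and Teboulle [7] evaluates auxiliary points and may discard a candidate in any iteration.
- The method of [8] performs a line minimization in each iteration. The conjugate gradient method of [9] falls back on accelerated gradient steps.
- The gradient extrapolation method [10] and the parameter-free method of Li and Lan [11] need no line search, but they do not guarantee descent.
- The cubic Newton method [12] descends at every step and has the rate $O(1/k^2)$ on bounded level sets, but it evaluates Hessians.

In this paper we give a positive answer for convex functions with a Lipschitz Hessian. Suppose that a minimizer $x^*$ lies within distance $R$ of $x_0$. Let $L$ and $M$ be Lipschitz constants of the gradient and the Hessian on the ball of radius $14R$ about $x^*$, and put $\bar L=\max\{12L,100MR\}$. Started with any estimate $L_{-1}>0$, our method satisfies

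$$f_k-f(x^*)\le\frac{1040\max\{L_{-1},2\bar L\}R^2}{(k+16)^2}.$$

It rejects at most $\max\{0,\lceil\log_2(\bar L/L_{-1})\rceil\}$ trial steps in the whole run. Every other evaluated point is an iterate that satisfies the Armijo condition. We know of no earlier first-order method with these properties on this class.

We then show that the smoothness assumption is sharp on the Hölder scale, for deterministic methods in unrestricted dimension. If the Hessian is only Hölder continuous with exponent $\nu<1$, a worst-case error $O(1/N^2)$ after $N$ evaluations requires at least $N^{2(1-\nu)/(2+\nu)-o(1)}$ rejections. This is part of a two-sided complexity estimate, Theorem 4.1.

Several ingredients come from earlier work. When its momentum is not truncated, our step is a gradient extrapolation step of Lan and Zhou [10]. Secant equations built from several steps go back to Ford and Moghrabi [13], and our curvature safeguard resembles that of Li and Fukushima [14]. The use of slowly growing momentum to gain dissipation is related to [15]. The new element is a truncation rule, together with a secant pair that stores the unused momentum so that acceleration is preserved. The lower bound uses a resisting oracle [16] with local smoothing, as in [18, 19]. The upper bound for $m>0$ adapts accelerated proximal and ball-oracle ideas [20, 21].

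## II. NEW CONJUGATE GRADIENT METHOD

Put $\lambda_k=k/16$ and $t_k=1+\lambda_k$. We use the modified secant equation $B_kp_k=q_k$, where the Hessian approximation $B_k$ is never formed. The vectors $p_k,q_k$ and a scalar $U_k$ start from zero and are updated by

$$\begin{aligned}
p_{k+1}&=(1-\rho_k)p_k+\lambda_{k+1}s_k,\\
q_{k+1}&=(1-\rho_k)q_k+\lambda_{k+1}y_k,\\
U_{k+1}&=(1-\rho_k)(U_k+2p_k^Ts_k)+\lambda_{k+1}\|s_k\|^2,
\end{aligned}\tag{2.1}$$

where $\rho_k=t_{k+1}\beta_k$. Given a curvature estimate $\ell>0$, define

$$C_k=p_k^Tq_k+\frac{\ell}{4}U_k,\qquad
\beta_k=\min\left\{\frac1{t_{k+1}},\ \frac{\max\{0,-g_k^Tp_k\}}{C_k}\right\},\tag{2.2}$$

with $\beta_k=0$ if $U_k=0$. The trial step is

$$d_k=\beta_kp_k-\frac1\ell\,\hat g_k,\qquad \hat g_k=g_k+\beta_kq_k.\tag{2.3}$$

These formulae are used only for values of $\ell$ that satisfy

$$\|q_k\|^2\le\ell\,C_k.\tag{2.4}$$

This is a safeguarded form of the estimate $\|y\|^2/s^Ty$ used in [1], and checking it needs no evaluation of $f$. The trial step is accepted if it satisfies the Armijo condition

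$$f(x_k+d_k)\le f_k+\tfrac14g_k^Td_k.\tag{2.5}$$

**Algorithm:**

*Step 0.* Choose $x_0\in\mathbb R^n$ and $L_{-1}>0$. Set $p_0=q_0=0$, $U_0=0$, $k=0$.

*Step 1.* If $g_k=0$, stop.

*Step 2.* Let $L_k$ be the first $\ell$ in $\{L_{k-1},2L_{k-1},4L_{k-1},\dots\}$ that passes (2.4) and then (2.5).

*Step 3.* With $\ell=L_k$, set $x_{k+1}=x_k+d_k$, compute $g_{k+1}$ and apply (2.1). Increase $k$ by one and return to Step 1.

A failure of (2.5) is called a *rejection*. It costs one function value. After a rejection the step is recomputed with the doubled $\ell$, so its direction may change. We use the name conjugate gradient method for the three-term form (2.3), and we do not claim finite termination on quadratics.

**Proposition 2.1** *There are weights $\omega_{k,j}\ge0$, $0\le j<k$, with sum $\lambda_k$, such that*

$$p_k=\sum_j\omega_{k,j}(x_k-x_j),\quad q_k=\sum_j\omega_{k,j}(g_k-g_j),\quad U_k=\sum_j\omega_{k,j}\|x_k-x_j\|^2.$$

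*In particular $\|p_k\|^2\le\lambda_kU_k$. Under (2.4), $\beta_k$ is well defined and $\rho_k\in[0,1]$.*

Proof. The representation is trivial for $k=0$. Suppose that it holds for $k$. The inequality follows from the Cauchy–Schwarz inequality. If $U_k=0$, then $p_k=q_k=0$. If $U_k>0$, then (2.4) gives $C_k\ge0$, and $C_k=0$ would force $q_k=0$ and hence $C_k=\ell U_k/4>0$. So $\beta_k$ is well defined and $\rho_k\in[0,1]$. Set

$$\omega_{k+1,j}=(1-\rho_k)\omega_{k,j}\quad(j<k),\qquad \omega_{k+1,k}=\tfrac1{16}+\rho_k\lambda_k.\tag{2.6}$$

These weights have sum $\lambda_{k+1}$. Substituting $x_{k+1}-x_j=s_k+(x_k-x_j)$ and $g_{k+1}-g_j=y_k+(g_k-g_j)$ into the three sums gives (2.1). ∎

From now on we write

$$z_k=x_k+p_k,\qquad J_k=\|p_k\|^2+U_k,\qquad a_k=t_{k+1}/L_k.$$

**Proposition 2.2** *Every completed iteration satisfies*

$$z_{k+1}=z_k-a_k\hat g_k,\qquad J_{k+1}\le\|p_k-a_k\hat g_k\|^2+(1-\rho_k)U_k.$$

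Proof. By (2.3), $(1-\rho_k)p_k+t_{k+1}s_k=p_k-a_k\hat g_k$. By (2.1), the left side is $z_{k+1}-x_k$, which proves the first claim. Expanding (2.1) also gives

$$J_{k+1}=\|(1-\rho_k)p_k+t_{k+1}s_k\|^2-t_{k+1}\|s_k\|^2+(1-\rho_k)U_k,$$

which proves the second. ∎

The analysis uses the following assumptions.

**H 2.1** *The function $f$ is convex and continuously differentiable on $\mathbb R^n$, and it has a minimizer $x^*$ with $\|x_0-x^*\|\le R$.*

Write $f^*=f(x^*)$, and let $\mathcal B$ be the closed ball of radius $14R$ about $x^*$.

**H 2.2** *For $x,x'\in\mathcal B$, we have $\|\nabla f(x)-\nabla f(x')\|\le L\|x-x'\|$.*

**H 2.3** *For some $\nu\in(0,1]$, $f$ is twice continuously differentiable near $\mathcal B$ and*

$$\|\nabla^2f(x)-\nabla^2f(x')\|\le M\|x-x'\|^\nu,\qquad x,x'\in\mathcal B.$$

We also allow $\nu=0$. In that case H 2.3 imposes nothing and $M=L$ by convention. In all cases, each $x\in\mathcal B$ has a symmetric matrix $H$ with $0\preceq H\preceq LI$ and

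$$\|\nabla f(x')-\nabla f(x)-H(x'-x)\|\le M\|x'-x\|^{1+\nu},\qquad x'\in\mathcal B.\tag{2.7}$$

Take $H=\nabla^2f(x)$ if $\nu>0$, and $H=0$ if $\nu=0$.

## III. GLOBAL CONVERGENCE OF THE ALGORITHM

The first three lemmas bound the error in terms of $L_k$ without using H 2.2 or H 2.3. The fourth shows when $L_k$ stops growing.

**Lemma 3.1** *If $\ell$ satisfies (2.4), then $g_k^Td_k\le-\|g_k\|^2/(2\ell)$ and*

$$-\frac{\hat g_k^Tp_k}{t_{k+1}}+\frac{\|\hat g_k\|^2}{2\ell}\le-g_k^Td_k+\frac{\beta_k\ell U_k}{4t_{k+1}}.\tag{3.1}$$

Proof. Omit the index $k$ and put $S=-g^Tp-\beta C$. By (2.2), either $\beta=1/t_{k+1}$ and $S\ge0$, or $S\le0$ and $\beta S=0$. In both cases

$$\beta S\ge\max\{0,\ S/t_{k+1}\}.$$

Since $2g^T\hat g=\|g\|^2+\|\hat g\|^2-\beta^2\|q\|^2$, condition (2.4) gives

$$-g^Td=\beta S+\beta^2C+\frac{g^T\hat g}{\ell}\ge\beta S+\frac{\|g\|^2+\|\hat g\|^2}{2\ell}.$$

This proves the first claim. The second follows from $-\hat g^Tp=S+\beta\ell U/4$. ∎

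In particular, the values $f_k$ decrease. For a fixed point $u\in\mathbb R^n$, define

$$\gamma_j=f(u)-f_j-g_j^T(u-x_j),\qquad \Gamma_k=\sum_j\omega_{k,j}\gamma_j,\qquad \Phi_k=\tfrac12\|z_k-u\|^2+\tfrac12J_k.$$

If $f$ is convex, all these numbers are nonnegative.

**Lemma 3.2** *Suppose that H 2.1 holds. For every $u$ and every completed iteration,*

$$L_k(\Phi_{k+1}-\Phi_k)+\Gamma_{k+1}-\Gamma_k\le8t_{k+1}^2(f_k-f_{k+1})-t_{k+1}\bigl(f_k-f(u)\bigr).\tag{3.2}$$

Proof. Put $X=-a_k\hat g_k^Tp_k+\frac12a_k^2\|\hat g_k\|^2$. By Proposition 2.2,

$$\Phi_{k+1}-\Phi_k\le-a_k\hat g_k^T(x_k-u)+2X-\tfrac12\rho_kU_k.$$

Multiplying (3.1) by $t_{k+1}^2/L_k$ and using (2.5), we get

$$X\le\frac{4t_{k+1}^2}{L_k}(f_k-f_{k+1})+\tfrac14\rho_kU_k.$$

The terms in $U_k$ cancel, so

$$L_k(\Phi_{k+1}-\Phi_k)\le8t_{k+1}^2(f_k-f_{k+1})-t_{k+1}\hat g_k^T(x_k-u).\tag{3.3}$$

Convexity gives $g_j^T(x_k-u)\le f_k-f(u)+\gamma_j$, with equality for $j=k$. By Proposition 2.1, it follows that $q_k^T(x_k-u)\ge\lambda_k\gamma_k-\Gamma_k$. Hence

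$$t_{k+1}\hat g_k^T(x_k-u)\ge t_{k+1}\bigl(f_k-f(u)\bigr)+t_{k+1}\gamma_k+\rho_k(\lambda_k\gamma_k-\Gamma_k).$$

By (2.6), $\Gamma_{k+1}-\Gamma_k=\gamma_k/16+\rho_k(\lambda_k\gamma_k-\Gamma_k)$. So the last two terms above have sum at least $\Gamma_{k+1}-\Gamma_k$. Substitution into (3.3) proves (3.2). ∎

We will use (3.2) together with

$$8t_{k+1}^2-t_{k+1}\le8t_k^2,\tag{3.4}$$

which holds because $8(t_{k+1}^2-t_k^2)=(t_{k+1}+t_k)/2$.

**Lemma 3.3** *Suppose that H 2.1 holds and that $x_k$ has been generated. Then*

$$\|z_k-x^*\|^2+J_k\le65R^2,\tag{3.5}$$

*and, if $k\ge1$,*

$$f_k-f^*\le\frac{1040L_{k-1}R^2}{(k+16)^2}.\tag{3.6}$$

Proof. The case $k=0$ is immediate. Let $k\ge1$, take $u=x^*$, and put $E_j=8t_j^2(f_j-f^*)+\Gamma_j\ge0$. By (3.2) and (3.4),

$$\Phi_{j+1}+E_{j+1}/L_j\le\Phi_j+E_j/L_j.$$

Since $L_j$ is nondecreasing,

$$\Phi_k+\frac{E_k}{L_{k-1}}\le\frac{R^2}2+\frac{8(f_0-f^*)}{L_0}.$$

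The first step is $-g_0/L_0$, so (2.5) and convexity give $\|g_0\|^2/(4L_0)\le f_0-f^*\le\|g_0\|R$. Thus $f_0-f^*\le4L_0R^2$, and the right side above is at most $65R^2/2$. Both claims follow. ∎

**Lemma 3.4** *Suppose that H 2.1–H 2.3 hold with $\nu\in[0,1]$ and that $x_k$ has been generated. Then (2.4) and (2.5) both hold whenever*

$$\ell\ge12\max\{L,\ MJ_k^{\nu/2}t_{k+1}^{1-\nu}\},\tag{3.7}$$

*where $0^0=1$.*

Proof. Omit the index $k$, and put $t=t_{k+1}$, $\eta=\ell/12$. By (3.5), $z_k$ and all iterates so far lie within $\sqrt{130}\,R<12R$ of $x^*$. Take $H$ from (2.7) at $x=x_k$, and put $h=p^THp$ and $e=q-Hp$. Proposition 2.1 and Hölder's inequality give

$$\|e\|\le M\sum_j\omega_{k,j}\|x-x_j\|^{1+\nu}\le M\lambda^{(1-\nu)/2}U^{(1+\nu)/2}.$$

Using $\|p\|^{1-\nu}\le(\lambda U)^{(1-\nu)/2}$, $t\ge\max\{1,\lambda\}$ and (3.7), we obtain

$$\|e\|\le\eta\sqrt U,\qquad \|e\|\,\|p\|\le M\lambda^{1-\nu}\|p\|^\nu U\le\eta U.$$

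Therefore $C=h+p^Te+3\eta U\ge h+2\eta U$. Since $\|Hp\|^2\le Lh\le\eta h$,

$$\|q\|\le\sqrt{\eta h}+\eta\sqrt U\le\sqrt{\tfrac32\eta(h+2\eta U)}\le\sqrt{\ell C/8}.\tag{3.8}$$

This proves (2.4).

Let $\hat x=x+\beta p$. It lies between $x_k$ and $z_k$, hence within $12R$ of $x^*$. Also $\|g\|\le12LR\le\ell R$ and $\|q\|\le\eta(\|p\|+\sqrt U)\le\ell R$. So the trial point $x+d=\hat x-\hat g/\ell$ lies in $\mathcal B$.

Since $\beta\le1/t$, condition (3.7) gives $M\|\beta p\|^\nu\le\eta/t$. Now (2.7), its integrated form and $\|p\|^2\le tU$ yield

$$\|\nabla f(\hat x)-g\|\le\beta\bigl(\sqrt{\eta h}+\eta\sqrt U\bigr)\le\beta\sqrt{\ell C/8},$$

$$f(\hat x)-f(x)-\beta g^Tp\le\tfrac12\beta^2(h+\eta U)\le\tfrac12\beta^2C.$$

Put $P=\beta\sqrt C$ and $G=\|\hat g\|/\sqrt\ell$. Applying H 2.2 between $\hat x$ and $x+d$, we get

$$f(x+d)-f(x)-g^Td\le\frac{P^2}2+\frac{PG}{\sqrt8}+\frac{G^2}{24}.$$

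On the other hand, $-\beta g^Tp\ge\beta^2C$ and (3.8) give

$$-g^Td=-\beta g^Tp+\frac{\|\hat g\|^2-\beta q^T\hat g}{\ell}\ge P^2+G^2-\frac{PG}{\sqrt8}.$$

Combining the two inequalities,

$$f(x)+\tfrac14g^Td-f(x+d)\ge\frac{P^2}4-\frac{7PG}{4\sqrt8}+\frac{17G^2}{24}.$$

The right side is nonnegative, because $49/128<17/24$. This proves (2.5). ∎

**Theorem 3.1** *Suppose that H 2.1–H 2.3 hold with $\nu\in[0,1]$, and put*

$$\bar L_k=\max\{12L,\ 100MR^\nu t_k^{1-\nu}\}.$$

*Then Step 2 always terminates. If the algorithm performs $k\ge1$ iterations, they contain at most $\max\{0,\lceil\log_2(\bar L_k/L_{-1})\rceil\}$ rejections, and*

$$f_k-f^*\le\frac{1040\max\{L_{-1},2\bar L_k\}R^2}{(k+16)^2}.$$

*For $\nu=1$, the number $\bar L_k=\bar L=\max\{12L,100MR\}$ does not depend on $k$. The rate is then $O(1/k^2)$, the whole run contains finitely many rejections, and it contains none if $L_{-1}\ge\bar L$.*

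Proof. By (3.5) and $12\sqrt{65}<100$, every $\ell\ge\bar L_{j+1}$ satisfies (3.7) in iteration $j$. So Step 2 terminates. Moreover, in the first $k$ iterations a value $\ell$ is doubled only if $\ell<\bar L_k$. This bounds the number of doublings and gives $L_{k-1}\le\max\{L_{-1},2\bar L_k\}$. Now apply (3.6). ∎

Since $\mathcal B$ is compact, the case $\nu=1$ covers every convex function that has a minimizer and a locally Lipschitz Hessian. In particular it covers every convex $C^3$ function with a minimizer.

For strongly convex functions with known constants, avoiding all rejections costs only an additive term independent of the accuracy.

**Corollary 3.1** *Let $f$ be $\sigma$-strongly convex, with $L$-Lipschitz gradient and $M$-Lipschitz Hessian on $\mathbb R^n$. Suppose that $\sigma,L,M$ and $R\ge\|x_0-x^*\|$ are known, and let $0<\varepsilon\le R/2$. With restarts, the algorithm comes within distance $\varepsilon$ of $x^*$, without any rejection, in*

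$$O\left(\sqrt{L/\sigma}\,\log(R/\varepsilon)+\sqrt{MR/\sigma}\right)$$

*evaluations.*

Proof. Put $R_i=2^{-i}R$. In run $i$, take $L_{-1}=\max\{12L,100MR_i\}$ and perform $k=\lceil92\sqrt{L_{-1}/\sigma}\rceil$ iterations. If the run starts within $R_i$ of $x^*$, no doubling occurs. Strong convexity and (3.6) then give

$$\|x_k-x^*\|^2\le\frac{2080L_{-1}R_i^2}{\sigma k^2}\le\frac{R_i^2}4.$$

Summing the lengths of $\lceil\log_2(R/\varepsilon)\rceil$ runs proves the claim. ∎

## IV. OPTIMALITY OF THE ALGORITHM

We now ask how much can be gained by allowing more unsuccessful trials. Fix $L,M,R>0$ and $\nu\in(0,1]$. Let $\mathcal F$ be the class of functions that satisfy H 2.1 with $x_0=0$, and H 2.2 and H 2.3 on all of $\mathbb R^n$. Unless stated otherwise, the letters $c,c_1,c_2$ and the constants in $O(\cdot)$ denote positive absolute constants.

**Definition 4.1** *A method is a deterministic rule that chooses points $\xi_1=0,\xi_2,\dots$ from the values and gradients at the earlier points. It may know all parameters. An ascent is an index $i$ with $f(\xi_i)>f(\xi_{i-1})$.*

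*Let $N(\varepsilon,m)$ be the least $N$ with the following property. In every dimension there is a method which, on every $f\in\mathcal F$, makes at most $N$ evaluations and at most $m$ ascents, and evaluates a point with $f-f^*\le\varepsilon$.*

In a monotone line search method, two consecutive accepted points cannot form an ascent. So a run with $j$ rejected trial points has at most $2j$ ascents, and lower bounds for ascents apply to rejections.

**Lemma 4.1** *For every integer $K\ge2$ there is a convex $C^\infty$ function $\psi$, with $\psi=0$ on $(-\infty,0]$ and $\psi'=1$ on $[1,\infty)$, that has the following property. Let $h_1,\dots,h_K$ be affine functions whose gradients have norm at most $3$, and put*

$$F_1=h_1,\qquad F_j=F_{j-1}+\psi(h_j-F_{j-1}).\tag{4.1}$$

*Then:*

*(a) $F_j$ is convex, and $\max\{F_{j-1},h_j-1\}\le F_j\le\max\{F_{j-1},h_j\}$.*

*(b) $F_j$ and $F_{j-1}$ have the same value and derivatives wherever $h_j\le F_{j-1}$.*

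*(c) With $r=2+\lceil\log_2K\rceil$, the gradient of $F_j$ has Lipschitz constant $O(r)$, and its Hessian has $\nu$-Hölder constant $O(r^{1+\nu})$.*

Proof. Fix a nondecreasing $C^\infty$ function $\chi$ equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$. Put $\pi=\chi^r$ and $\psi(\tau)=\int_0^\tau\pi$. Then $\max\{0,\tau-1\}\le\psi(\tau)\le\max\{0,\tau\}$. The map $(a,b)\mapsto a+\psi(b-a)$ is convex and nondecreasing in both arguments. This proves (a), and (b) is immediate.

Considering $\chi\ge1/2$ and $\chi<1/2$ separately gives $\chi^{r-2}\le4\pi+1/K$. Hence

$$|\pi'|\le c\,r(\pi+1/K),\qquad|\pi''|\le c\,r^2(\pi+1/K).$$

Restrict all functions to a line with unit direction, and put $w=h_j-F_{j-1}$. With $\pi$ and its derivatives evaluated at $w$,

$$\begin{aligned}
F_j'&=(1-\pi)F_{j-1}'+\pi h_j',\\
F_j''&=(1-\pi)F_{j-1}''+\pi'(w')^2,\\
F_j'''&=(1-\pi)F_{j-1}'''-3\pi'w'F_{j-1}''+\pi''(w')^3.
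\end{aligned}$$

The first line gives $|F_j'|\le3$ and $|w'|\le6$.

If $b_1=0$ and $b_j\le(1-\pi_j)b_{j-1}+D(\pi_j+1/K)$ with $\pi_j\in[0,1]$, then induction gives $b_j\le D(1+j/K)\le2D$. Applied to the second line, this yields $|F_j''|=O(r)$. Applied to the third, it then yields $|F_j'''|=O(r^2)$. By polarization,

$$\|\nabla^2F_j(x)-\nabla^2F_j(x')\|=O\bigl(\min\{r,\ r^2\|x-x'\|\}\bigr)=O\bigl(r^{1+\nu}\|x-x'\|^\nu\bigr).\qquad∎$$

**Lemma 4.2** *Let $n\ge N+2m+2$ and put $\tilde N=N\log(m+2)$. For every method with at most $N$ evaluations there is $f\in\mathcal F$ on which it either makes more than $m$ ascents or satisfies*

$$\min_if(\xi_i)-f^*\ge c\min\left\{\frac{LR^2}{\tilde N(m+1)},\ \frac{MR^{2+\nu}}{\tilde N^{1+\nu}(m+1)^{1+\nu/2}}\right\}.\tag{4.2}$$

Proof. We first work without scaling. Take $K=2m+3$ in Lemma 4.1. We build a function $F$ while the method runs, and *adding* an affine function means applying (4.1). Each query is answered with $F$ after any addition made at that query.

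A *fresh* vector is a unit vector orthogonal to all earlier fresh vectors and to all queries so far, including the current one. Let $b$ be the least value returned before the current query.

At $\xi_1=0$, take $F(x)=-v^Tx$ with $v$ fresh, and enter mode A. Later queries $\xi$ are treated as follows.

*Mode A.* The last affine function has the form $b_0-v^Tx$, and the last value returned equals $b$. Let $\kappa\ge0$ be the largest value of $v^Tx$ at the earlier queries.

- If $v^T\xi<\kappa+2$, add nothing. Pass to mode B if the answer is an ascent, and otherwise stay in mode A.
- If $v^T\xi\ge\kappa+2$, add $h(x)=b+v^Tx-\kappa-2\tilde v^Tx$ with $\tilde v$ fresh. The answer is at least $h(\xi)-1\ge b+1$, so it is an ascent. Pass to mode B.

*Mode B.*

- If $F(\xi)>b$, add nothing and stay in mode B.
- If $F(\xi)\le b$, add $h(x)=b-v^Tx$ with $v$ fresh. The answer lies in $[b-1,b]$. Pass to mode A.

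Each added function is at most $b$ at all earlier queries. By Lemma 4.1(b), the earlier answers remain valid.

Stop when the method ends or makes its $(m+1)$-st ascent. Every exit from mode A is an ascent, so mode A is entered at most $m+1$ times. Thus at most $2m+2$ affine functions and fresh vectors are used.

Consider a stay in mode A with affine function $b_0-v^Tx$. After the entering query and $j$ further queries without ascent, we have $\kappa\le2j$. So the values returned during the stay are at least $b_0-1-2j$. The least value changes only during such stays. Hence all returned values are at least $-2N$.

Let $\bar x$ be $5N$ times the sum of the fresh vectors. Then $\|\bar x\|\le5N\sqrt{2m+2}$. Since $b\le0$ throughout, each affine function used is at most $-5N$ at $\bar x$. Hence $F(\bar x)\le-5N$.

Finally add the constant $-4N$, and call the result $\hat F$. This changes no answer. The function $a\mapsto a+\psi(-4N-a)$ is nondecreasing, and it is constant for $a\le-4N-1$. So $\bar x$ minimizes $\hat F$, and $\hat F(\bar x)\le-4N$. Every answered query therefore has error at least $2N$.

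Now put $f(x)=\alpha\hat F(x/\delta)$, where

$$\delta=\frac R{5N\sqrt{2m+2}},\qquad \alpha=c_1\min\left\{\frac{L\delta^2}r,\ \frac{M\delta^{2+\nu}}{r^{1+\nu}}\right\}.$$

These numbers are known in advance, so the construction can be applied to the correspondingly rescaled method. For small enough $c_1$, Lemma 4.1(c) gives $f\in\mathcal F$. If there are at most $m$ ascents, every query has error at least $2N\alpha$. Since $r=O(\log(m+2))$, this is (4.2). ∎

For the matching upper bound we use the algorithm of Section II as a subroutine. The next two lemmas also hold with $(\nu,M)$ replaced by $(0,L)$. Whenever an exact minimizer is detected, the whole procedure stops.

**Lemma 4.3** *Let $f\in\mathcal F$, $\xi\in\mathbb R^n$, $\delta>0$, and let $T\ge1$ be an integer. Put*

$$\ell=12\max\{L,\ M(3\delta)^\nu t_T^{1-\nu}\}.$$

*With at most $T+9$ evaluations, which start at $\xi$ and have nonincreasing values, one can find an evaluated point $x^+$, a vector $v$ and a number $A>0$ such that*

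$$f(x^+)-f(u)\le v^T(\xi-u)-\tfrac12A\|v\|^2\quad\text{for all }u,\tag{4.3}$$

*and either $A\ge T^2/(32\ell)$ or $A\|v\|>\delta$.*

Proof. From $\xi$, take eight gradient steps with step size $1/\ell$. In this proof, call the resulting point $x_0$. Since $\ell\ge L$, each such step $x\to x'$ does not increase $f$ and satisfies

$$f(x')-f(u)\le\tfrac\ell2\bigl(\|x-u\|^2-\|x'-u\|^2\bigr).$$

Therefore

$$\tfrac8\ell\bigl(f_0-f(u)\bigr)+\tfrac12\|x_0-u\|^2\le\tfrac12\|\xi-u\|^2.\tag{4.4}$$

Run the algorithm from $x_0$ with $L_{-1}=\ell$, until $k=T$ or $\|z_k-\xi\|>\delta$. Suppose that no doubling has occurred before iteration $k$. Sum (3.2) over $j<k$, write $f_j-f(u)=(f_j-f_k)+(f_k-f(u))$, and use (3.4) with $f_j-f_k\ge0$. This gives

$$\ell(\Phi_k-\Phi_0)\le8(f_0-f_k)-\bigl(f_k-f(u)\bigr)\sum_{j=1}^kt_j.$$

Put $A_k=(8+\sum_{j=1}^kt_j)/\ell\ge k^2/(32\ell)$. Together with (4.4), we obtain

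$$A_k\bigl(f_k-f(u)\bigr)+\tfrac12\|z_k-u\|^2+\tfrac12J_k\le\tfrac12\|\xi-u\|^2.\tag{4.5}$$

If the run continues, then $\|z_k-\xi\|\le\delta$, and (4.5) with $u=x_k$ gives $\|p_k\|^2+J_k\le(\delta+\|p_k\|)^2$. Hence $J_k\le\delta^2+2\delta\sqrt{J_k}$, so $\sqrt{J_k}\le3\delta$. By Lemma 3.4, iteration $k$ needs no doubling either.

By induction, the run has no rejection and (4.5) holds at its end. Take $x^+=x_k$, $A=A_k$ and $v=(\xi-z_k)/A_k$. Then (4.5) implies (4.3), and the stopping rule gives the stated alternative. ∎

**Lemma 4.4** *Let $f\in\mathcal F$, let $x$ be an evaluated point with $f(x)-f^*\le2\varepsilon$, and let $a\ge1$ be an integer. An evaluated point with error at most $\varepsilon$ can be found with at most $3a$ further ascents and*

$$O\left(a+\sqrt{\frac{LR^2}\varepsilon}+\left(\frac{MR^{2+\nu}}{\varepsilon a^{1+\nu/2}}\right)^{1/(1+\nu)}\right)\tag{4.6}$$

*further evaluations.*

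Proof. Put $\delta=2Ra^{-3/2}$. Let $T$ be the least positive integer with $T^2/(32\ell)\ge R^2/(a^2\varepsilon)$, where $\ell$ is as in Lemma 4.3. Since $t_T\le2T$, the number $3a(T+9)$ is bounded by (4.6).

Set $\zeta=0$ and repeat the following round $3a$ times. Apply Lemma 4.3 at $\xi=x+(\zeta-x)/a$. If $f(x^+)\le f(x)-\varepsilon/(2a)$, replace $x$ by $x^+$. Otherwise replace $\zeta$ by

$$\zeta-\frac R{\sqrt a}\,\frac v{\|v\|}.$$

If $v=0$, then $x^+$ is a minimizer by (4.3), and we stop. Each round contains at most one ascent.

Suppose that $f(x)-f^*>\varepsilon$ at the end, and hence throughout. Then fewer than $2a$ rounds change $x$. In any other round, take $u=x+(x^*-x)/a$ in (4.3). Convexity gives $f(u)\le f(x)-\varepsilon/a$, so

$$v^T(\zeta-x^*)\ge\tfrac12\varepsilon+\tfrac12aA\|v\|^2\ge\frac R{\sqrt a}\|v\|.$$

The last inequality follows from the arithmetic–geometric mean inequality if $A\ge R^2/(a^2\varepsilon)$, and from the choice of $\delta$ if $A\|v\|>\delta$.

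Such a round therefore reduces $\|\zeta-x^*\|^2$ by at least $R^2/a$, so there are at most $a$ of them. The total number of rounds is then less than $3a$, a contradiction. ∎

We also need a classical result [16, 17]. For every deterministic method with $N$ evaluations in sufficiently large dimension, there is a convex quadratic with $L$-Lipschitz gradient and a minimizer of norm at most $R$ such that

$$\min_if(\xi_i)-f^*\ge cLR^2/N^2.\tag{4.7}$$

Such a quadratic belongs to $\mathcal F$.

**Theorem 4.1** *Let $0<\varepsilon\le LR^2$ and let $m\ge0$ be an integer. Put*

$$Q=\min\left\{\frac{LR^2}{\varepsilon(m+1)},\ \left(\frac{MR^{2+\nu}}{\varepsilon(m+1)^{1+\nu/2}}\right)^{1/(1+\nu)}\right\}.$$

*Then*

$$c_1\left(\sqrt{\frac{LR^2}\varepsilon}+\frac Q{\log(m+2)}\right)\le N(\varepsilon,m)\le c_2\left(\sqrt{\frac{LR^2}\varepsilon}+Q\right).$$

Proof. The lower bound follows from (4.2) and (4.7).

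For the upper bound we may assume $m+1\le\sqrt{LR^2/\varepsilon}$. Otherwise replace $m+1$ by $\lfloor\sqrt{LR^2/\varepsilon}\rfloor$, for which the first entry of $Q$ is at most $2\sqrt{LR^2/\varepsilon}$.

Let $s\ge0$ be the largest integer with $12(2^s-1)\le m$. Then $(m+1)/24\le2^s\le m+1$. For $0\le i\le2s$, put

$$\varepsilon_i=2^{2s-i}\varepsilon,\qquad a^{(i)}=2^{\lceil i/2\rceil}.$$

First reach error $\varepsilon_0$ by Theorem 3.1, taking $L_{-1}=\bar L_k$ for the required number $k$ of iterations. This causes no ascent, and its cost is bounded by (4.6) with accuracy $\varepsilon_0$ and $a=1$. Then apply Lemma 4.4 with $(\varepsilon_i,a^{(i)})$ for $i=1,\dots,2s$. The number of ascents is at most

$$3\sum_{i=1}^{2s}a^{(i)}=12(2^s-1)\le m.$$

Since $\nu\le1$,

$$\varepsilon_i\,(a^{(i)})^{1+\nu/2}\ge\varepsilon\,2^{s(1+\nu/2)}\,2^{(2s-i)/4}.$$

So each of the three terms in (4.6) is summed by a geometric series. This proves the upper bound with the second entry of $Q$. The same argument with $(\nu,M)$ replaced by $(0,L)$ proves it with the first. ∎

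The second entry of $Q$ is the one that measures the effect of the Hessian. The first is included so that the estimate holds for all $M$.

**Corollary 4.1** *Consider deterministic methods on $\mathcal F$ in unrestricted dimension.*

*(a) For fixed $m$, the best worst-case error after $N$ evaluations with at most $m$ ascents is, up to factors depending only on $m$,*

$$\frac{LR^2}{N^2}+\min\left\{\frac{LR^2}N,\ \frac{MR^{2+\nu}}{N^{1+\nu}}\right\}.$$

*The algorithm of Section II attains this order without any rejection, for a suitable $L_{-1}$ depending on $L,M,R,\nu$ and $N$.*

*(b) Fix $L,M,R$ and $\nu<1$. A worst-case error $O(1/N^2)$, with any constant independent of $N$ and $n$, requires an ascent budget $m\ge N^{2(1-\nu)/(2+\nu)-o(1)}$.*

Proof. The lower bound in (a) follows from (4.2) and (4.7). For the upper bound, apply Theorem 3.1 with $L_{-1}$ equal to the smaller of the two values of $\bar L_N$ given by $(\nu,M)$ and by $(0,L)$.

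In (b), one of the two entries in (4.2) must be $O(1/N^2)$. The first forces $m\ge N^{1-o(1)}$, and the second forces $m\ge N^{2(1-\nu)/(2+\nu)-o(1)}$. Since $2(1-\nu)/(2+\nu)\le1$, the claim holds in both cases. ∎

## V. CONCLUSION

For convex functions with a minimizer and a locally Lipschitz Hessian, the Armijo search does not have to choose between rejected steps and slow progress. A weighted secant equation gives the rate $O(1/k^2)$ with $O(n)$ storage and one gradient per iteration, and after finitely many rejections every trial step is accepted. For deterministic methods in unrestricted dimension, this worst-case rate with a bounded number of rejections is impossible for any Hölder exponent below one.

The numerical constants have not been optimized, and we report no experiments. Two questions remain open. One is whether the factor $\log(m+2)$ in Theorem 4.1 can be removed. The other is whether the upper bound in that theorem holds for growing $m$ when rejected trial points are counted in place of ascents.
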